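# The Recall of a Single Ranking Across All Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Gavva, Karthik C. S., Mathieu and Namrata model an applicant as a uniformly random vector of $d$ grades in $[0,1]$. The best half of each group is determined by an $\ell_p$-norm, with $p$ depending on the group. They show that the recall of linear regression falls to $1/2$ as $p$ and $d$ grow. We ask how well *any* single ranking can do in this model, in the worst case over geometries and as $d\to\infty$.

Over all $\ell_p$-norms, the best recall is $\frac12+(\sqrt{8G}/\pi+o(1))/\sqrt{\ln d}$, where $G$ is Catalan's constant. The same order holds for a far larger class. We give an explicit grading curve such that the sum of the curved grades has recall at least $\frac12+(\sqrt2/\pi-o(1))/\sqrt{\ln d}$ for *every* notion of merit that is increasing and symmetric in the grades. Asymptotically, no ranking improves this worst-case gain over $1/2$ by more than 4.4%. The worst-case gain of linear regression is $O(1/\sqrt d)$.

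## 1 Introduction

Institutions often publish one scoring rule and apply it to everybody. Yet the relation between grades and success may vary. In one group of applicants the average grade may be decisive, and in another the best grade.

Cohen-Addad et al. [1] call this relation the *geometry* of a group and describe it by an $\ell_p$-norm. They prove that linear regression serves some geometries much better than others, and they recommend a separate method for each group. Their theorem, however, concerns one particular ranking. Does the fault lie with linear regression, or with the use of a common ranking? In other words, how well can one ranking serve all geometries at once?

### 1.1 State-of-the-Art

In the model of [1], linear regression ranks by the sum of the grades. For fixed $p$ and $d\to\infty$, its recall tends to
$$\frac12+\frac1\pi\arcsin\frac{\sqrt{6p+3}}{p+2}.$$
We know of no earlier bound on the best common ranking in this model.

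The worst-group objective is standard in algorithmic fairness [2]. Choosing one score to maximize its least correlation with a given family of scores goes back to Gastwirth's maximin tests [3]; see [4] for a recent use with linear scores. Those results concern linear statistics. Here neither the merit nor the competing rankings need be additive.

Our question is also one about the correlation of increasing sets. Harris [5] showed that this correlation is nonnegative. Talagrand [6] made the bound quantitative, and [7, 8] treat Gaussian space. On $\{0,1\}^d$, Kalai, Keller and Mossel [9] showed that a balanced increasing set with equal influences has covariance $\Omega(\sqrt{\log d/d})$ with majority. For weak learning of general monotone functions in polynomial time, the optimal advantage is $\Theta(\log d/\sqrt d)$ [10, 11]. These guarantees decay polynomially in $d$.

On $\{0,1\}^d$, a fully symmetric increasing set is just a threshold of the sum. On $[0,1]^d$ such sets form a rich class, and we have not found a result determining how well a single set can correlate with all of them.

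### 1.2 Our Results

Call the recall minus $1/2$ the *advantage*. For independent uniform grades, with half of the applicants successful and half admitted, the worst-case advantages are as follows, up to factors $1+o(1)$ and rounding.

| Ranking | Over all $\ell_p$-norms | Over all symmetric increasing merits |
|---|---|---|
| Linear regression | at most $0.479/\sqrt d$ | at most $0.479/\sqrt d$ |
| Sum of curved grades | at least $0.450/\sqrt{\ln d}$ | at least $0.450/\sqrt{\ln d}$ |
| Best possible | $0.862/\sqrt{\ln d}$ | at most $0.470/\sqrt{\ln d}$ |

So a better common rule replaces $d$ by $\ln d$, and no common rule keeps a constant advantage. We also show that $\Theta(\log d)$ rankings are necessary and sufficient to give every $\ell_p$-norm a fixed recall strictly between $1/2$ and $1$.

The main tool is an isoperimetric inequality for symmetric increasing sets (Lemma 6). Its proof adapts the semigroup and martingale proofs of Gaussian isoperimetry [12, 13]. Martingales are also used for correlation bounds in [8]. The new step is Lemma 5, which combines symmetry with monotonicity.

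### 1.3 Outline of the Article

Section 2 gives the model and the grading curve. Section 3 states the limit on all common rankings, and Section 4 settles the case of $\ell_p$-norms. The proofs are in Appendices A and B.

## 2 Our Message: Curve the Grades First

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. All sets are Borel. A set $A\subseteq[0,1]^d$ is *symmetric* if it is invariant under permutations of the coordinates. It is *increasing* if raising a coordinate never takes a point out of $A$.

**Setting.** An applicant is a uniform point $x\in[0,1]^d$. A *geometry* is a symmetric increasing set $A$ of measure $1/2$, whose members are the successful applicants. The geometries of [1] are
$$A_p=\{x:\ \|x\|_p\text{ exceeds its median}\},\qquad p\in[1,\infty].$$
Other examples are the top halves by the worst grade, by the median grade, or by any symmetric norm.

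A *selection* is any set $B$ of measure $1/2$, such as the top half of a ranking. As in [1], with the number of applicants tending to infinity, its recall is
$$\operatorname{rec}(B,A)=\Pr[A\cap B]/\Pr[A].$$
All groups have the same distribution of grades. So a common ranking, with a quota of one half in each group, gives every group the same selection.

Linear regression selects $B=\{\sum x_i>d/2\}$. The complement of $A_\infty$ is $[0,2^{-1/d}]^d$, so
$$\operatorname{rec}(B,A_\infty)=\Pr\Big[\sum x_i\le 2^{1/d}\tfrac d2\Big]=\frac12+\frac{\sqrt{3/(2\pi)}\,\ln2+o(1)}{\sqrt d}$$
by the local limit theorem.

**The curve.** For $d\ge3$, put $L=\ln d$ and $K=L^{1/8}$. Define
$$\psi(u)=\frac{u-\frac12}{\sqrt{u(1-u)+1/d}}+K\sqrt d\,\big(\mathbf 1_{u>1-1/d}-\mathbf 1_{u<1/d}\big),\qquad V(x)=\sum_{i=1}^d\psi(x_i).$$
The first term stretches both ends of the grade scale. The second is a bonus or penalty for the most extreme grades. Since $\psi$ is strictly increasing and $\psi(1-u)=-\psi(u)$, the set $\{V>0\}$ is a selection.

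**Theorem 1.** *There is a sequence $\varepsilon_d\to0$ such that, for every symmetric increasing $A\subseteq[0,1]^d$ and every set $B=\{V>c\}$ with $c\in\mathbb R$,*
$$\Pr[A\cap B]-\Pr[A]\Pr[B]\ \ge\ \frac{\sqrt2\,I(\Pr[A])\,I(\Pr[B])-\varepsilon_d}{\sqrt{\ln d}}.$$
*In particular, every geometry $A$ satisfies*
$$\operatorname{rec}(\{V>0\},A)\ \ge\ \frac12+\frac{\sqrt2/\pi-2\varepsilon_d}{\sqrt{\ln d}}.$$

The rule uses neither group membership nor past outcomes. It applies to independent grades with any common continuous distribution, once the grades are replaced by their percentiles.

Symmetry cannot be dropped. The signs of the events $\{x_i>1/2\}$ are orthonormal, so every selection has advantage at most $1/(2\sqrt d)$ on one of these events.

## 3 On the Limits of a Single Ranking

**Theorem 2.** *Uniformly over all selections $B$, as $d\to\infty$,*
$$\inf_{A\text{ a geometry}}\operatorname{rec}(B,A)\ \le\ \frac12+\frac{\sqrt{(\ln 2)/\pi}+o(1)}{\sqrt{\ln d}}.$$

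The ratio of the constants in Theorems 2 and 1 is $\sqrt{(\pi\ln2)/2}<1.044$.

The geometries used in the proof count the grades above a bar. Bars at very different distances from $0$ or $1$ give nearly independent counts, and there are of order $\ln d$ such scales. Theorem 1 says that all other geometries together make the problem only slightly harder.

## 4 Voting among Norms

For the geometries of [1] we obtain the exact constant. Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.

**Theorem 3.** *As $d\to\infty$,*
$$\sup_{B\text{ a selection}}\ \inf_{p\in[1,\infty]}\operatorname{rec}(B,A_p)=\frac12+\frac{\sqrt{8G}/\pi+o(1)}{\sqrt{\ln d}}.$$

The optimum is approached by a vote. Each norm votes for its own top half, with $\ln(2p+1)$ spread uniformly over nearly all of $[0,\ln d]$. We smooth the majority decision near a tie and make a small correction for the extreme values of $p$.

A type aware mechanism in the sense of [1] may use several predictors. We determine the order of the number it needs.

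**Theorem 4.** *Fix $\kappa\in(1/2,1)$. The least number of selections such that each $A_p$, $p\in[1,\infty]$, has recall at least $\kappa$ under one of them is $\Theta(\log d)$ as $d\to\infty$.*

## 5 Conclusion

In the uniform model, the best common ranking has worst-case advantage of order $1/\sqrt{\log d}$. The order is the same for $\ell_p$-norms and for all symmetric increasing merits, and a sum of curved grades attains it. Since this advantage tends to zero, the recommendation of [1] to adapt the method to the group holds against every common ranking, provided the whole family of geometries must be served.

Our results are asymptotic, the error terms decay slowly, and we make no claim about real admissions data. We leave open the exact constant for all geometries, which our bounds place between $\sqrt2/\pi$ and $\sqrt{(\ln2)/\pi}$.

## References

[1] V. Cohen-Addad, S. T. Gavva, Karthik C. S., C. Mathieu, and Namrata. Fairness of linear regression in decision making.

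[2] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, and A. Roth. Minimax group fairness: algorithms and experiments. arXiv:2011.03108.

[3] J. L. Gastwirth. On robust procedures. *J. Amer. Statist. Assoc.*, 61, 1966.

[4] Dimension reduction for comparison and optimization. arXiv:2612.42036.

[5] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[6] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

[7] N. Keller, E. Mossel, and A. Sen. Geometric influences II: correlation inequalities and noise sensitivity. arXiv:1206.1210.

[8] R. Eldan. Second-order bounds on correlations between increasing families. arXiv:1912.11641.

[9] G. Kalai, N. Keller, and E. Mossel. On the correlation of increasing families. arXiv:1511.04600.

[10] A. Blum, C. Burch, and J. Langford. On learning monotone Boolean functions. *FOCS*, 1998.

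[11] R. O'Donnell and K. Wimmer. KKL, Kruskal–Katona, and monotone nets. *FOCS*, 2009.

[12] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

[13] F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 36, 2000.

[14] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.

[15] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32, 1975.

[16] P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.*, 13, 1983.

[17] A. Dembo, B. Poonen, Q.-M. Shao, and O. Zeitouni. Random polynomials having few or no real zeros. *J. Amer. Math. Soc.*, 15, 2002.

[18] T. W. Anderson and D. A. Darling. Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.*, 23, 1952.

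## A Proof of Theorem 1

We reveal the grades one at a time. The first lemma says that a grade cannot move the probability of success unless its curved value is correlated with success.

For bounded $g$ on $[0,1]$ and uniform $u$, let
$$\hat g(r)=\operatorname{Cov}(\mathbf 1_{u>r},g(u))=\int_r^1(g-\mathbb Eg)=-\int_0^r(g-\mathbb Eg).$$
Write $y=r(1-r)$ and $v=\hat\psi$. Integration gives
$$v(r)=\sqrt{y+1/d}-1/\sqrt d+K\sqrt d\,\min(r,1-r,1/d).$$
Since $K\ge1$,
$$v\ge\max\big(\sqrt y,\ K/\sqrt d\big)\ \text{ if }y\ge1/d,\qquad v\ge K\sqrt d\,y\ \text{ if }y<1/d.\tag{1}$$

**Lemma 5.** *Let $1\le n\le d$, and let $f$ be the indicator of a symmetric increasing subset of $[0,1]^n$ of measure $a$. Put*
$$D(u)=\mathbb E f(u,x_2,\dots,x_n)-a,\qquad F=\sqrt d\,\mathbb E[D\psi],\qquad \eta=\frac{\sqrt{d/n}}K.$$
*Then $F\ge0$ and, for an absolute constant $C$,*
$$\mathbb ED^2\le\big(I(a)+C\eta^{1/3}\big)\frac F{\sqrt{nd}},\qquad \mathbb E|D|^3\le C\eta^{1/3}\frac F{\sqrt{nd}}.$$

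*Proof.* By monotonicity there is $\xi=\xi(x_2,\dots,x_n)\in[0,1]$ with $f=\mathbf 1_{x_1>\xi}$ almost surely. Hence $\mathbb E[Dg]=\mathbb E\hat g(\xi)$ for every bounded $g$. In particular $F=\sqrt d\,\mathbb Ev(\xi)\ge0$. It therefore suffices to prove, with $g=D|D|$, the pointwise bounds
$$\hat D\le\big(I(a)+C\eta^{1/3}\big)\frac v{\sqrt n},\qquad \hat g\le C\eta^{1/3}\frac v{\sqrt n}.\tag{2}$$

Suppose first that $y<1/d$. As $|D|,|g|\le1$, both $\hat D$ and $\hat g$ are at most $2\min(r,1-r)\le4y$. By (1) this is at most $4v/(K\sqrt n)$. Since $1/K\le\eta^{1/3}$, (2) follows.

Now let $r$ be arbitrary and $N=\#\{i\le n:x_i>r\}$. By symmetry, $\hat D(r)=\operatorname{Cov}(N,f)/n$. The mean central limit theorem [14] says that a sum of i.i.d. centered variables $Y_i$ is within Wasserstein-1 distance $\mathbb E|Y_1|^3/\mathbb EY_1^2$ of the centered Gaussian of the same variance. So we can couple $N$ with a standard Gaussian $\Gamma$ such that
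$$\mathbb E\big|N-\mathbb EN-\sqrt{ny}\,\Gamma\big|\le1.$$
Among events of probability $a$, the integral of $\Gamma$ is largest on an upper tail, so $\mathbb E[f\Gamma]\le I(a)$. Together with Cauchy–Schwarz, this gives
$$\hat D\le\min\Big(I(a)\sqrt{y/n}+\frac1n,\ \ \frac12\sqrt{y/n}\Big).\tag{3}$$
If $y\ge1/d$, then (1) gives $\sqrt y\le v$ and $1/n\le\eta v/\sqrt n$. Thus $\hat D\le\min(I(a)+\eta,\frac12)\,v/\sqrt n$, which implies the first bound in (2).

Since $D$ is nondecreasing with mean zero, $(1-r)D(r)\le\hat D(r)$ and $-rD(r)\le\hat D(r)$. So (3) gives $|D(r)|\le(ny)^{-1/2}$ for all $r\in(0,1)$. Hence
$$|g(r)|\le\min\big(1,(ny)^{-1}\big)\le(ny)^{-2/3}.$$
In particular $\mathbb E|g|\le Cn^{-2/3}$. Integrating over the shorter of $[0,r]$ and $[r,1]$ gives $|\hat g|\le Cn^{-2/3}y^{1/3}$. If $y\ge1/d$, then (1) gives $v\ge y^{1/3}(K/\sqrt d)^{1/3}$, and the second bound in (2) follows. □

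We need a smooth substitute for $I$. Recall that $I''=-1/I$ on $(0,1)$. Take a smooth $\omega:(0,1)\to[0,1]$ with compact support, and define $J$ by $J''=-\omega/I$ and $J(0)=J(1)=0$. Then $J$ is smooth on $[0,1]$ and
$$0\le J\le I,\qquad 0\le-J''I\le1.$$
Also $J(a)=\int_0^1(\min(a,b)-ab)\,\omega(b)/I(b)\,db$, so $J\to I$ uniformly as $\omega\uparrow1$.

Fix such a $J$ and a number $\delta\in(0,1)$. From now on, constants and $o(1)$ terms may depend on $J$ and $\delta$, but not on $A$ or $B$.

Let $f=\mathbf 1_A$ and $a=\Pr[A]$. Write $\mathbb E_m$ for expectation given $x_1,\dots,x_m$, and put
$$M_m=\mathbb E_mf,\qquad D_m=M_m-M_{m-1},\qquad F_m=\sqrt d\,\mathbb E_{m-1}[f\psi(x_m)].$$
At step $m$ we write $n=d-m+1$. Fixing $x_1,\dots,x_{m-1}$ leaves a symmetric increasing subset of $[0,1]^n$, to which Lemma 5 applies with $F=F_m$. Taylor's formula and $\mathbb E_{m-1}D_m=0$ then give
$$J(M_{m-1})-\mathbb E_{m-1}J(M_m)\le\Big(\frac12+CK^{-1/3}(d/n)^{1/6}\Big)\frac{F_m}{\sqrt{nd}}.\tag{4}$$

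Summing (4) gives the isoperimetric inequality, in which $F_m$ plays the role of surface area.

**Lemma 6.** *For $1\le m\le d$,*
$$J(M_{m-1})\le\big(\sqrt{n/d}+CK^{-1/3}\big)F_m.$$

*Proof.* By symmetry, $\mathbb E_{m-1}F_j=F_m$ for all $j\ge m$. Also $J(M_d)=0$, because $M_d\in\{0,1\}$. Sum (4) over the steps $m,\dots,d$ and apply $\mathbb E_{m-1}$. The claim follows from
$$\sum_{j\le n}\frac1{2\sqrt{jd}}\le\sqrt{n/d},\qquad \sum_{j\le n}\frac{(d/j)^{1/6}}{\sqrt{jd}}\le3.\qquad\square$$

It remains to pass from the score $V$ to its level sets. Let $s^2=\mathbb E\psi^2$. Direct integration gives
$$s^2=L/2+O(K^2),\qquad \mathbb E|\psi|^3=O(K^3\sqrt d),\qquad \mathbb E\psi^4=O(K^4d).$$
Put $\zeta_m=\psi(x_m)/(s\sqrt d)$ and $Z_m=\zeta_1+\dots+\zeta_m$. Then $\mathbb E\zeta_m=0$, $\mathbb E\zeta_m^2=1/d$, and
$$d\,\mathbb E|\zeta_1|^3+\big(d\,\mathbb E\zeta_1^4\big)^{1/2}=O(L^{-3/4}).\tag{5}$$

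Let $\ell=\lfloor(1-\delta)d\rfloor$ and $\mathcal L=\partial_t+\frac12\partial_z^2$. For a function $w(t,z)$, write $w_m=w(m/d,Z_m)$.

**Lemma 7.** *Suppose that $w$ and its derivatives of order at most three are $O(1)$ on $[0,1-\delta]\times\mathbb R$, and that $Q$ and $Q'$ are $O(1)$ on $[0,1]$. Put $\Delta_m=Q(M_m)-Q(M_{m-1})$. Then*
$$\mathbb E[Q(M_\ell)w_\ell]-Q(a)w_0=\sum_{m=1}^{\ell}\mathbb E\Big[w_{m-1}\Delta_m+\frac{Q(M_{m-1})(\mathcal Lw)_{m-1}}d+(\partial_zw)_{m-1}\Delta_m\zeta_m\Big]+O(L^{-3/4}).$$

*Proof.* The $m$-th increment of the product is
$$w_{m-1}\Delta_m+Q(M_{m-1})(w_m-w_{m-1})+\Delta_m(w_m-w_{m-1}).$$
By Taylor's formula and $\mathbb E|\zeta_1|^3\ge d^{-3/2}$,
$$\mathbb E_{m-1}[w_m-w_{m-1}]=(\mathcal Lw)_{m-1}/d+O(\mathbb E|\zeta_1|^3),$$
$$w_m-w_{m-1}=(\partial_zw)_{m-1}\zeta_m+O(\zeta_m^2+1/d).$$
Use the first expansion in the middle term and the second in the last term. We have $|\Delta_m|=O(|D_m|)$ and $\sum\mathbb ED_m^2\le1/4$. So Cauchy–Schwarz gives
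$$\sum_m\mathbb E\big[|\Delta_m|(\zeta_m^2+1/d)\big]=O\big((d\,\mathbb E\zeta_1^4)^{1/2}\big).$$
Now apply (5). □

*Proof of Theorem 1.* Write $B=\{Z_d>\theta\}$, and define
$$\Psi(t,z)=\Phi\Big(\frac{z-\theta}{\sqrt{1-t}}\Big),\qquad \rho=\partial_z\Psi,\qquad q=\sqrt{1-t}\,\rho.$$
These functions satisfy the hypothesis of Lemma 7 uniformly in $\theta$. On $[0,1-\delta]\times\mathbb R$,
$$\mathcal L\Psi=\mathcal L\rho=0,\qquad \mathcal Lq=-\frac\rho{2\sqrt{1-t}},\qquad(\partial_zq)^2\le C\rho.$$
Let
$$\Lambda=\frac1d\sum_{m\le\ell}\mathbb E[\rho_{m-1}F_m]\ \ge0.$$

*Step 1: the covariance is at least about $\Lambda/s$.* Let $b_m=\mathbb E_m\mathbf 1_B$. Then
$$\operatorname{Cov}(f,\mathbf 1_B)=\sum_{m\le d}\mathbb E[D_m(b_m-b_{m-1})].$$
Given the past, both factors in a term are centered nondecreasing functions of $x_m$, so each term is nonnegative. Dropping the terms with $m>\ell$ leaves $\mathbb E[(M_\ell-a)b_\ell]$.

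By the Berry–Esseen theorem and (5), $b_\ell=\Psi_\ell+O(L^{-3/4})$. Apply Lemma 7 with $Q(M)=M-a$ and $w=\Psi$. Since $\mathbb E_{m-1}[D_m\zeta_m]=F_m/(sd)$, we get
$$\operatorname{Cov}(f,\mathbf 1_B)\ge\Lambda/s-O(L^{-3/4}).\tag{6}$$

*Step 2: a lower bound on $\Lambda$.* Apply Lemma 7 with $Q=J$ and $w=q$. At time $t=(m-1)/d$ we have $1-t=n/d\ge\delta$. We bound the three sums in turn.

- By (4) and $q_{m-1}=\sqrt{n/d}\,\rho_{m-1}$, the first sum is at least $-(\frac12+o(1))\Lambda$.

- By Lemma 6, $J(M_{m-1})\le(1+o(1))\sqrt{n/d}\,F_m$. So the second sum is also at least $-(\frac12+o(1))\Lambda$.

- Both functions $\|J'\|_\infty D_m\pm\Delta_m$ are nondecreasing in $x_m$, so both correlate nonnegatively with $\zeta_m$. Hence $|\mathbb E_{m-1}[\Delta_m\zeta_m]|\le CF_m/(sd)$. By symmetry, $\mathbb EF_m=s\operatorname{Cov}(f,Z_d)\le s/2$. By Cauchy–Schwarz, the third sum has absolute value at most
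$$\frac C{sd}\sum_{m\le\ell}\mathbb E\big[\sqrt{\rho_{m-1}}\,F_m\big]\le C\sqrt{\Lambda/s}=o(1)(1+\Lambda).$$

Since $q_0=\varphi(\theta)$, these bounds give
$$(1+o(1))\Lambda\ge J(a)\varphi(\theta)-\mathbb E[J(M_\ell)q_\ell]-o(1).$$
Lemma 7 with $Q=1$ and $w=\rho$ gives $\mathbb E\rho_\ell=\varphi(\theta)+o(1)$. Therefore $\mathbb E[J(M_\ell)q_\ell]\le\mathbb Eq_\ell\le\sqrt\delta+o(1)$, and
$$\Lambda\ge J(a)\varphi(\theta)-\sqrt\delta-o(1).$$

Finally, Berry–Esseen gives $\varphi(\theta)=I(\Pr[B])+o(1)$ uniformly in $\theta$. As $s\sim\sqrt{L/2}$, (6) yields
$$\sqrt L\,\operatorname{Cov}(f,\mathbf 1_B)\ge\sqrt2\,\big(J(a)I(\Pr[B])-\sqrt\delta\big)-o(1).$$
Both $\|I-J\|_\infty$ and $\delta$ can be taken arbitrarily small, which proves the first claim. The second follows from $I(1/2)^2=1/(2\pi)$. □

## B Proofs of Theorems 2, 3 and 4

Write $\chi_A=2\cdot\mathbf 1_A-1$. For a selection $B$ and a geometry $A$,
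$$\operatorname{rec}(B,A)=\tfrac12+\tfrac12\mathbb E[\chi_B\chi_A].$$

We use two published results.

**Strong approximation [15].** The grades can be coupled with a Brownian bridge $\beta$ so that, with probability at least $1-1/d$,
$$\sup_u\big|\#\{i:x_i\le u\}-du-\sqrt d\,\beta(u)\big|\le C\ln d.$$

**The Breuer–Major theorem in continuous time [16].** Let $X$ be a centered stationary Gaussian process with unit variance and continuous integrable correlation function $r$. As $T\to\infty$, $T^{-1/2}\int_0^T\operatorname{sgn}X_t\,dt$ converges in law to $\mathcal N(0,\sigma^2)$, where
$$\sigma^2=\int_{\mathbb R}\mathbb E[\operatorname{sgn}X_0\operatorname{sgn}X_t]\,dt=\frac2\pi\int_{\mathbb R}\arcsin r(t)\,dt.$$
The second moments are bounded, so the first absolute moment tends to $\sigma\sqrt{2/\pi}$.

A *top half* of a random variable $U$ is an event $E$ of probability $1/2$ with $\{U>c\}\subseteq E\subseteq\{U\ge c\}$ for some $c$. If $E,E'$ are top halves of $U,U'$, then for every $\varepsilon>0$,
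$$\Pr[E\triangle E']\le2\Pr[|U-U'|>\varepsilon]+2\sup_c\Pr[|U-c|\le\varepsilon].\tag{7}$$
To see this, let $c,c'$ be the thresholds, and note that $E\setminus E'$ and $E'\setminus E$ have equal probability. Use $E'\setminus E$ if $c\le c'$, and $E\setminus E'$ otherwise. On that event, $|U-U'|\le\varepsilon$ forces $|U-c|\le\varepsilon$.

Put $T=L-10\ln L$, with $d$ large. We consider two families of nondecreasing functions $g_t:[0,1]\to[0,1]$.

**Norms.** For $t\in[0,T]$, let $g_t(u)=u^{p(t)}$, where $2p(t)+1=3e^t$. From
$$\operatorname{Cov}(u^p,u^{p'})=\frac{pp'}{(p+1)(p'+1)(p+p'+1)}$$
we see that $g_t$ and $g_{t'}$ have correlation $\operatorname{sech}((t-t')/2)$. This correlation function is familiar from random polynomials [17]. Since $\arcsin\operatorname{sech}z=2\arctan e^{-|z|}$,
$$\sigma^2=\frac{16}\pi\int_0^\infty\arctan(e^{-z})\,dz=\frac{16G}\pi.$$

**Bars.** For $t\in[-T,T]$, let $g_t(u)=\mathbf 1_{u>e^t/(1+e^t)}$. The correlation is $e^{-|t-t'|/2}$, as in [18]. Here
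$$\sigma^2=\frac8\pi\int_0^1\frac{\arcsin z}z\,dz=4\ln2.$$

In each family, let $\chi_t$ be the $\pm1$ indicator of the top half of $\sum_ig_t(x_i)$. For bars, we break ties by adding $\sum_ix_i/(d+1)$ to the count. All these top halves are geometries.

**Lemma 8.** *For each family, $x$ can be coupled with a centered stationary Gaussian process $X$, with unit variance and the stated correlation, so that $\Pr[\chi_t\ne\operatorname{sgn}X_t]=O(L^{-4})$ uniformly in $t$.*

*Proof.* Let $X_t=-\int\beta\,dg_t\big/\sqrt{\operatorname{Var}g_t}$. This process has the stated covariance. We have
$$\sum_i\big(g_t(x_i)-\mathbb Eg_t\big)=-\int\big(\#\{i:x_i\le u\}-du\big)\,dg_t(u).$$
In both families $d\operatorname{Var}g_t\ge de^{-T}/12=L^{10}/12$. So, with probability at least $1-1/d$, the standardized sum is within $O(L^{-4})$ of $X_t$. Apply (7) with $U=X_t$. □

*Proof of Theorem 2 and of the upper bound in Theorem 3.* Let $\mathcal T$ be the parameter interval of either family. For any selection $B$, Lemma 8 and the Breuer–Major theorem give
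$$\inf_{t\in\mathcal T}\mathbb E[\chi_B\chi_t]\le\frac1{|\mathcal T|}\,\mathbb E\Big|\int_{\mathcal T}\operatorname{sgn}X_t\,dt\Big|+O(L^{-4})=\frac{\sigma\sqrt{2/\pi}+o(1)}{\sqrt{|\mathcal T|}}.$$
So the worst-case advantage is at most $(\sigma+o(1))/\sqrt{2\pi|\mathcal T|}$. For bars, $|\mathcal T|\sim2L$ and $\sigma^2=4\ln2$. For norms, $|\mathcal T|\sim L$ and $\sigma^2=16G/\pi$. □

From now on we use only the family of norms. The next lemma also covers the values of $p$ too large for Gaussian approximation.

**Lemma 9.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $d$, we have $\Pr[A_p\triangle A_{p'}]\le\varepsilon$ whenever $|\ln(p/p')|\le\gamma$ or $\min(p,p')\ge d/\gamma$.*

*Proof.* It suffices to show that the probability tends to $0$ along any sequence with $d\to\infty$ and either $p'/p\to1$ or $\min(p,p')/d\to\infty$. Passing to a subsequence, assume that $p/d$ and $p'/d$ both tend to some $\lambda\in[0,\infty]$.

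By (7), it is enough to write $A_p,A_{p'}$ as top halves of variables $U,U'$ such that $U-U'\to0$ in probability and $U$ has a limit law without atoms.

If $\lambda=0$, take the standardized sums of $p$-th and $p'$-th powers. Their correlation tends to $1$. They are asymptotically normal, since the summands $x_i^p$ are bounded and the variance of their sum is at least $d/(12p)\to\infty$.

If $\lambda>0$, take $U=d\ln\|x\|_p$ and $U'=d\ln\|x\|_{p'}$. The points $-d\ln x_i$ converge in law to a unit-rate Poisson process $\tau_1<\tau_2<\cdots$ on $[0,\infty)$. Their intensity is at most $1$. So for each $\mu>0$, the points $\tau$ beyond $M$ contribute at most $e^{-\mu M}/\mu$ in expectation to $\sum e^{-\mu\tau}$. For finite $\lambda$, it follows that $(U,U')$ converges in law to $(Y_\lambda,Y_\lambda)$, where
$$Y_\lambda=\lambda^{-1}\ln\sum_je^{-\lambda\tau_j}.$$
For $\lambda=\infty$, both variables eventually lie between $d\ln\|x\|_\infty$ and $d\ln\|x\|_{\mu d}$, for every fixed $\mu$. Letting $\mu\to\infty$ gives the same conclusion with $Y_\infty=-\tau_1$.

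In each case $Y_\lambda$ is $-\tau_1$ plus a variable independent of $\tau_1$, so it has no atoms. □

*Proof of the lower bound in Theorem 3.* We first construct a randomized rule $h:[0,1]^d\to[-1,1]$, which admits $x$ with probability $(1+h(x))/2$.

*Step 1: the vote.* Fix $\delta>0$. Put $H(z)=2\Phi(z/\delta)-1$, $R=10\ln L$, and
$$h_0=H\Big(\frac1{\sqrt T}\int_0^T\chi_t\,dt\Big).$$
This is a nondecreasing function of $x$. By Lemma 8 and the Breuer–Major theorem, $\mathbb Eh_0=o(1)$. We claim that, uniformly for $t\in[2R,T-2R]$,
$$\mathbb E[\chi_th_0]=\frac1{\sqrt T}\Big(\sqrt{\frac2\pi}\,\frac{\sigma^2}{\sqrt{\sigma^2+\delta^2}}+o(1)\Big).\tag{8}$$

By Lemma 8, replacing every $\chi_r$ by $\operatorname{sgn}X_r$ changes the left side by $O(L^{-3})$. The resulting quantity depends only on the law of $X$. We may therefore take
$$X_t=\int k(t-r)\,dW(r),\qquad k(z)=\sqrt2\,e^{z/2}\exp(-e^z),$$
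where $W$ is a two-sided Brownian motion. Direct integration confirms that the covariance is $\operatorname{sech}((t-t')/2)$.

Restricting $k$ to $[-R,R]$ changes it by $O(L^{-5})$ in $L^2(\mathbb R)$. Let $e_t$ be the sign of the process obtained from the restricted kernel. Two centered jointly Gaussian variables with correlation $c$ differ in sign with probability $\arccos(c)/\pi$. Hence $\Pr[e_t\ne\operatorname{sgn}X_t]=O(L^{-5})$, and we may replace every $\operatorname{sgn}X_r$ by $e_r$ at a further cost $O(L^{-3})$.

Let $N$, $S$ and $S'$ be the integrals of $e_r$ over those $r\in[0,T]$ with $|r-t|\le2R$, $|r-t|>2R$ and $|r-t|>4R$, respectively. Then $S$ is independent of $e_t$, and $S'$ is independent of $(e_t,N)$. Both $|N|$ and $|S-S'|$ are at most $4R$, so
$$H\Big(\frac{S+N}{\sqrt T}\Big)=H\Big(\frac S{\sqrt T}\Big)+\frac N{\sqrt T}\,H'\Big(\frac{S'}{\sqrt T}\Big)+O\Big(\frac{R^2}T\Big).$$
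Multiply by $e_t$ and take expectations. The first term vanishes, and the second factors. We have
$$\mathbb E[e_tN]=\frac2\pi\int_{-2R}^{2R}\arcsin\operatorname{sech}(z/2)\,dz+O(RL^{-5})=\sigma^2+o(1).$$
Moreover $\mathbb E|S'-\int_0^T\operatorname{sgn}X_r\,dr|=O(R)$ uniformly in $t$. So, with $\Gamma$ a standard Gaussian,
$$\mathbb EH'(S'/\sqrt T)\to\mathbb EH'(\sigma\Gamma)=\frac{\sqrt{2/\pi}}{\sqrt{\sigma^2+\delta^2}}.$$
This proves (8).

*Step 2: the remaining norms.* Extend the formula for $p(t)$ to all $t\ge0$. Let $\mathcal P$ consist of $\infty$ and the values $p(t)$ for which $t$ is a multiple of $1/\ln L$ in
$$[0,2R]\cup[T-2R,\ L+\ln L].$$
Then $|\mathcal P|=O((\ln L)^2)$. By Lemma 9, for large $d$, every $p$ not covered by (8) has some $p'\in\mathcal P$ with $\mathbb E[\chi_{A_p}\chi_{A_{p'}}]\ge1/2$. Put $\alpha=L^{-1/4}$ and
$$h_1=(1-\alpha)h_0+\frac\alpha{|\mathcal P|}\sum_{p'\in\mathcal P}\chi_{A_{p'}}.$$
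By Harris's inequality [5], every summand correlates nonnegatively with every $\chi_{A_p}$. So for the norms covered by (8), the right side of (8) remains a lower bound with $h_1$ in place of $h_0$. For the other norms,
$$\mathbb E[\chi_{A_p}h_1]\ge\frac\alpha{2|\mathcal P|},$$
which is of larger order than $L^{-1/2}$.

Now let $h=(h_1-\mathbb Eh_1)/(1+|\mathbb Eh_1|)$. This function takes values in $[-1,1]$ and has mean zero. Its correlations with the $\chi_{A_p}$ are those of $h_1$ multiplied by $1-o(1)$.

*Step 3: removing the randomness.* Divide the cube into $M^d$ equal cells. In each cell, choose a subset whose relative volume is the average of $(1+h)/2$ on that cell. The union $B$ of these subsets is a selection.

For an increasing set $A$, each diagonal chain of open cells contains at most one cell that meets both $A$ and its complement. There are at most $dM^{d-1}$ such chains. Hence
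$$|\mathbb E[(\chi_B-h)\chi_A]|\le2d/M.$$
Taking $M=d^2$, we obtain
$$\inf_p\operatorname{rec}(B,A_p)\ge\frac12+\frac1{\sqrt{2\pi L}}\Big(\frac{\sigma^2}{\sqrt{\sigma^2+\delta^2}}-o(1)\Big).$$
Since $\delta$ is arbitrary and $\sigma/\sqrt{2\pi}=\sqrt{8G}/\pi$, the proof is complete. □

*Proof of Theorem 4.* We have $\operatorname{rec}(A_{p'},A_p)=1-\Pr[A_p\triangle A_{p'}]$. Take $\gamma$ from Lemma 9 with $\varepsilon=1-\kappa$. Then $A_\infty$, together with the sets $A_{p'}$ for $p'=e^{j\gamma}\le d/\gamma$ and $j=0,1,\dots$, serves every $p$. These are $O(\log d)$ selections.

For the lower bound, fix a selection $B$ and put $c(t)=\mathbb E[\chi_B\operatorname{sgn}X_t]$ for $t\in[0,T]$. The covariance function of $\operatorname{sgn}X$ is nonnegative and has integral $\sigma^2$. So Cauchy–Schwarz and Young's convolution inequality give
$$\int_0^Tc^2=\mathbb E\Big[\chi_B\int_0^Tc(t)\operatorname{sgn}X_t\,dt\Big]\le\sigma\Big(\int_0^Tc^2\Big)^{1/2}.$$
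Thus $\int_0^Tc^2\le\sigma^2$.

If $\operatorname{rec}(B,A_{p(t)})\ge\kappa$, then Lemma 8 gives $c(t)\ge2\kappa-1-o(1)\ge\kappa-\frac12$ for large $d$. So one selection serves a set of parameters $t$ of measure at most $\sigma^2/(\kappa-\frac12)^2$. Covering $[0,T]$ therefore takes $\Omega(\log d)$ selections. □
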